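# A Fourth-Power Law for Optimal Power Flow Pursuit on Linearized Radial Feeders with Inexact Line Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the regularized primal-dual feedback controller of Dall'Anese and Simonetto when its line reactances are wrong by a relative amount $\Delta$, and determines how small the dual regularization $\epsilon$ can be made. The setting is a linearized radial feeder with known topology, reactive-power control, and strongly convex costs. A five-node example with one inexact line shows that, for arbitrarily small $\Delta$, tracking can fail whenever $\epsilon\le c\Delta^4$. In the example the target never moves and is stable for each frozen problem, but periodic inverter limits destabilize it. Conversely, on any $N$-node feeder, $\epsilon\ge C_N\Delta^4$ and a small stepsize guarantee global tracking of the closed-loop equilibrium, with no model-error term in the bound. For fixed $N\ge5$, the required regularization is thus of order $\Delta^4$, whereas monotonicity-based certificates call for order $\Delta^2$.

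**Index Terms:** Distribution systems, optimal power flow, time-varying optimization, model mismatch, voltage regulation.

## I. Introduction

This paper is concerned with feedback controllers that steer inverters toward solutions of time-varying optimal power flow (OPF) problems. The goal is to establish how far the tracking guarantee of Dall'Anese and Simonetto [1] can be strengthened when the feeder data are inexact.

The controller of [1] takes primal-dual steps on a regularized Lagrangian, with measured voltages in place of predicted ones. At equilibrium, each voltage limit is exceeded by $\epsilon$ times its multiplier, so a small dual regularization $\epsilon$ is desirable. In [1, Theorem 1] and its extensions [2], [3], model error is absorbed into the measurement error. Line errors of relative size $\Delta$ then add a term of order $\Delta/\epsilon$ to the tracking bound, which is small only if $\epsilon\gg\Delta$.

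The closest prior work is that of Colombino, Simpson-Porco, and Bernstein [4]. They remove the model-error term by taking the closed-loop equilibrium as the target and certifying strong monotonicity of the inexact gradient map. Applied to the controller of [1], their argument requires $\epsilon$ of order $\Delta^2$ in the worst case. Experiments with an unregularized controller and a crude model [5] raise the question of whether any regularization is needed when the errors are small. Related efforts address robust stability for all constant diagonal gains [6], and resonance in time-varying primal-dual learning [7].

For linearized radial feeders of fixed size, with reactive-power control and strongly convex costs, this paper shows that the correct order is $\Delta^4$.

- **Lower bound.** On a five-node feeder, no $\Delta>0$ is small enough to guarantee tracking for all $\epsilon>0$. Failure occurs for $\epsilon\le c\Delta^4$.
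- **Matching guarantee.** For $\epsilon\ge C_N\Delta^4$, a bound of the form in [1] holds around the closed-loop equilibrium, with no model-error term. Loads, costs, and inverter limits may all vary with time.

Switching among stable systems is a classical source of instability [8]. The contribution of the example is that arbitrarily small line errors suffice, at a rate that is extremal. The guarantee rests on a nonquadratic Lyapunov function whose gradient is constrained on given hyperplanes, in the spirit of [9]. Its construction draws on the Whitney-extension approach of Kirchheim, Kopecká, and Müller to products of projections [10], and on Mostowski's chains of projections [11].

Section II introduces the model. Section III states the results, Section IV describes the example, and Section V concludes. Proofs are collected in the Appendix.

## II. Preliminaries and System Model

### A. System model

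*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $[s]_+:=\max\{0,s\}$, and $\circ$ is the entrywise product. $\mathrm{Lip}(V)$ is the Lipschitz constant of $V$, and $P_F$ is the orthogonal projector onto a subspace $F$. A vector field $Z$ is *tangent* to $F$ if $Z(F)\subseteq F$.

Consider a tree with substation $0$ and nodes $1,\dots,N$. Line $n$ joins node $n$ to its parent $\pi(n)$ and has reactance $x_n$. Let $d_n\in\{0,1\}^N$ indicate the nodes fed through line $n$, and set $X:=\sum_n x_nd_nd_n^{\mathsf T}$.

Inverters are located at nodes $\mathcal G$ and meters at nodes $\mathcal M$. Let $B$ be the submatrix of $X$ with rows $\mathcal M$ and columns $\mathcal G$. In the linearized model [12], the voltages measured at time $k$ are

$$y^k=Bq^k+c^k+e^k. \tag{1}$$

Here $q^k$ collects the reactive setpoints, $c^k$ accounts for the uncontrolled injections, and $e^k$ is the measurement error. Inverter $i$ has an operating interval $\mathcal Y_i^k$ and a cost $f_i^k$, which includes the primal regularization of [1].

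The controller knows the tree but uses reactances $\hat x_n$, which define $\hat X$ and $\hat B$. Its iterations are [1]

$$
\begin{aligned}
\gamma_n^{k+1}&=[\gamma_n^k+\alpha(V^{\min}-y_n^k-\epsilon\gamma_n^k)]_+,\\
\mu_n^{k+1}&=[\mu_n^k+\alpha(y_n^k-V^{\max}-\epsilon\mu_n^k)]_+,\\
q_i^{k+1}&=\mathrm{proj}_{\mathcal Y_i^k}\big\{q_i^k-\alpha\big((f_i^k)'(q_i^k)+\hat a_i^{\mathsf T}\lambda^k\big)\big\}.
\end{aligned}\tag{2}
$$

In (2), $\lambda:=(\gamma,\mu)\in\mathbb R^m$ with $m:=2|\mathcal M|$. The vectors $a_i$ and $\hat a_i$ are the columns of

$$A:=\begin{bmatrix}-B\\B\end{bmatrix},\qquad \hat A:=\begin{bmatrix}-\hat B\\\hat B\end{bmatrix}.$$

Write $z:=(q,\lambda)$ and $G:=\max\{\|A\|,\|\hat A\|\}$.

*Assumption 1.* The reactances are constant in time, $0<x_n,\hat x_n\le1$, and $|x_n-\hat x_n|\le\Delta(x_n+\hat x_n)/2$, where $0<\Delta\le1/(10N)$. □

*Assumption 2.* Each $\mathcal Y_i^k$ is a nonempty compact interval. Each $f_i^k$ is differentiable on $\mathbb R$, and the difference quotients of $(f_i^k)'$ lie in $[1,L]$. □

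Up to scaling, the two unit bounds require the cost curvature to be at least the largest line reactance.

### B. Problem setup

Following [4], the *target* $z^{\circ,k}$ is the fixed point of (1)–(2) with the data frozen at time $k$ and $e^k=0$. It does not depend on $\alpha$, and for $\hat B=B$ it is the saddle point tracked in [1].

A target exists by Brouwer's theorem. Indeed, the dual fixed-point equations give $\lambda$ as a continuous function of $q$, and minimizing $f_i^k(q_i)+q_i\hat a_i^{\mathsf T}\lambda$ over each $\mathcal Y_i^k$ then defines a continuous self-map of a box. Uniqueness is shown in Section III-A.

*Assumption 3.* For all $k$, $\|e^k\|\le e$ and $\|z^{\circ,k+1}-z^{\circ,k}\|\le\sigma$. □

Unlike in [1], the constant $e$ contains no model error. The problem is to find the values of $\epsilon$ for which $\limsup_k\|z^k-z^{\circ,k}\|$ admits a bound that vanishes with $e$ and $\sigma$.

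## III. Tracking with Inexact Line Data

### A. Line errors as entrywise errors

On a tree, line errors can be traded for small relative changes in the multipliers and in the signals received by the inverters.

**Lemma 1.** Under Assumption 1, for every $\xi\in\mathbb R^m$ there is $\tilde\xi\in\mathbb R^m$ such that, for all $n$ and $i$,

$$|\tilde\xi_n-\xi_n|\le5N\Delta|\xi_n|,\qquad |a_i^{\mathsf T}\tilde\xi-\hat a_i^{\mathsf T}\xi|\le5N\Delta|\hat a_i^{\mathsf T}\xi|. \tag{3}$$

Uniqueness of the target follows. The difference $(u,\xi)$ of two fixed points satisfies $u_i\hat a_i^{\mathsf T}\xi\le-u_i^2$ and $\xi_n(Au)_n\ge\epsilon\xi_n^2$. By (3),

$$\tfrac\epsilon2\|\xi\|^2\le\tilde\xi^{\mathsf T}Au\le-\tfrac12\|u\|^2,$$

so the difference is zero.

### B. A Lyapunov function for the multipliers

If $\xi\mapsto\tilde\xi$ were a gradient, its potential could replace $\frac12\|\xi\|^2$ in the analysis. The next two lemmas produce a gradient with similar properties, at the price of an error of order $\Delta^2$.

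**Lemma 2.** Let $H_1,\dots,H_p$ be linear hyperplanes in $\mathbb R^m$, and let $V:\mathbb R^m\to\mathbb R^m$ be Lipschitz. There is a $C^1$ function $\psi$ such that $V-\nabla\psi$ vanishes at $0$ and is tangent to every $H_i$, and

$$\mathrm{Lip}(\nabla\psi)\le K\,\mathrm{Lip}(V).$$

The constant $K\ge1$ depends only on $m$ and $p$.

It matters that $K$ does not depend on the angles between the hyperplanes, since neighboring inverters have nearly parallel sensitivities.

**Lemma 3.** For every $N$ and $\kappa\in(0,1/4]$ there is $C=C(N,\kappa)$ with the following property. Under Assumption 1 with $\Delta\le1/C$, there is a $C^1$ function $\Phi$ with $\Phi(0)=0$ such that, for all $\xi$, $n$, and $i$,

$$|\partial_n\Phi(\xi)-\xi_n|\le\kappa|\xi_n|, \tag{4}$$

$$|a_i^{\mathsf T}\nabla\Phi(\xi)-\hat a_i^{\mathsf T}\xi|\le\kappa|\hat a_i^{\mathsf T}\xi|+C\Delta^2\|\xi\|. \tag{5}$$

### C. Main results

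**Theorem 1.** There is an absolute constant $c>0$ such that the following holds whenever $0<\Delta\le c$, $0<\epsilon\le c\Delta^4$, and $0<\alpha\le1$. There is an instance of (1)–(2) on a path with $N=5$ that satisfies Assumptions 1–2 with $L=1$. It has one inexact line, constant $c^k$ and costs, periodic inverter limits, and a constant target $z^\circ$. Moreover:

1. With the data frozen at any time, $z^\circ$ is locally exponentially stable.
2. With exact measurements, there are initial conditions arbitrarily close to $z^\circ$ for which $\|z^k-z^\circ\|>1/10$ at some time $k$.
3. For every $e>0$ and every initial condition, there are errors $\|e^k\|\le e$ for which $\limsup_{k\to\infty}\|z^k-z^\circ\|\ge1/10$.

*Proof.* See Section IV and Appendix D. □

**Theorem 2.** For every $N$ there is a constant $C_N$ such that the following holds for (1)–(2) under Assumptions 1–3. If

$$C_N\Delta^4\le\epsilon\le1,\qquad 0<\alpha\le\frac{\epsilon}{50(L+G)^2},$$

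then, from every initial condition,

$$\|z^k-z^{\circ,k}\|\le2\Big(1-\frac{\alpha\epsilon}8\Big)^k\|z^0-z^{\circ,0}\|+\frac{32}{\alpha\epsilon}\big(\sqrt2\,\alpha e+\sigma\big). \tag{6}$$

*Proof.* See Appendix E. □

The constant $C_N$ is uniform over trees, reactances, and locations of meters and inverters. Since unused nodes can be appended to the example, the exponent four is optimal for every fixed $N\ge5$.

*Remark 1.* For costs of unit curvature, the map underlying (2) is strongly monotone exactly when $4\epsilon>\|A-\hat A\|^2$. This threshold can be of order $\Delta^2$, so Theorem 2 covers controllers whose maps are not monotone. In the example, the inexact line is short and $\|A-\hat A\|=\Theta(\Delta^2)$. Hence no condition involving only this norm can improve on monotonicity by more than a constant factor, even on paths.

*Remark 2.* The target has an exact meaning for the true feeder. Apply Lemma 1 to $\lambda^{\circ,k}$ and substitute the result in the fixed-point equations. It follows that $q^{\circ,k}$ solves the regularized OPF with the true matrix $B$, after each cost and each dual regularization weight is multiplied by a factor $1+O(N\Delta)$.

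*Remark 3.* Theorem 2 also applies to real-power-only control, with resistances in place of reactances. It does not extend to joint control. Take a two-node path with both nodes metered and one inverter at the far end, and let $t=\Delta/2$. An error in one resistance gives true and assumed sensitivities

$$\frac12\begin{bmatrix}1&1\\2\pm t&2\end{bmatrix}.$$

Then $\det(B\hat B^{\mathsf T})=-t^2/16$, so $B\hat B^{\mathsf T}$ has an eigenvalue $-\varsigma<0$ with $\varsigma=\Theta(\Delta^2)$. Suppose that the costs have unit curvature, both upper voltage limits are active, and the inverter is unsaturated. The loop then has eigenvalues $1+\alpha s$ with $(s+1)(s+\epsilon)=\varsigma$, and is unstable for $\epsilon<\varsigma$.

## IV. Example of Failed Pursuit

Consider the path $0-1-2-3-4-5$, with $\mathcal M=\{1,3,5\}$ and $\mathcal G=\{1,2,4,5\}$. Set $t:=\Delta/2$ and $\delta:=t/100$. The reactances are

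$$x_1=\tfrac1{10},\qquad x_2=x_3=x_4=\delta,\qquad x_5=(1+t)\delta.$$

The controller knows the first four exactly, and uses $\hat x_5=(1-t)\delta$. Thus

$$B=\frac1{10}\mathbf 1\mathbf 1^{\mathsf T}+\delta\begin{bmatrix}0&0&0&0\\0&1&2&2\\0&1&3&4+t\end{bmatrix},$$

and $\hat B$ has $4-t$ in place of $4+t$.

Take $V^{\min}=0.95$, $V^{\max}=1.05$, $c^k=(V^{\max}+\epsilon)\mathbf 1$, and $f_i(q)=\frac12\big(q-(\hat B^{\mathsf T}\mathbf 1)_i\big)^2$. The inverter limits alternate between two modes of equal duration:

| Mode | $\mathcal Y_i=[-1,1]$ | $\mathcal Y_i=\{0\}$ |
|---|---|---|
| 1 | $i=1,5$ | $i=2,4$ |
| 2 | $i=2,4$ | $i=1,5$ |

On a lossless feeder, this models two pairs of inverters that take turns running at rated real power, where no reactive capability is left. In both modes the target is $q=0$, $\gamma=0$, $\mu=\mathbf 1$, so $\sigma=0$. The model predicts the voltages exactly at $q=0$, so this target is also the saddle point considered in [1].

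To see the mechanism, let $\xi:=\mu-\mathbf 1$, and let $B_j$ and $\hat B_j$ consist of the columns of the inverters that are free in mode $j$. The kernels of $B_j^{\mathsf T}$ and $\hat B_j^{\mathsf T}$ are spanned by $n_j$ and $\hat n_j$, where

$$n_1=(2+t,-4-t,2),\quad \hat n_1=(2-t,-4+t,2),\quad n_2=\hat n_2=(1+\tfrac t{10},-2,1).$$

Apart from the decay caused by $\epsilon$, the free inverters cannot change $n_j^{\mathsf T}\xi$, and they act until $\xi$ is parallel to $\hat n_j$. Each mode therefore performs an oblique projection. A full cycle has gain

$$\chi:=\frac{(n_1^{\mathsf T}\hat n_2)(n_2^{\mathsf T}\hat n_1)}{(n_1^{\mathsf T}\hat n_1)(n_2^{\mathsf T}\hat n_2)}
=1+\frac{t^2(2.8-0.2t+0.01t^2)}{(24-2t^2)(6+0.2t+0.01t^2)}\ge1+\frac{t^2}{60} \tag{7}$$

for small $t$.

A projection takes on the order of $1/(\alpha t^2)$ steps, during which the regularization removes a fraction of order $\epsilon/t^2$ of the error. The gain prevails when $\epsilon$ is below a constant times $t^4$. Appendix D makes this comparison rigorous. As in [1], the error is measured on primal and dual variables jointly; the growing component lies mainly in the multipliers.

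## V. Concluding Remarks

For linearized radial feeders of fixed size $N\ge5$, with reactive-power control and strongly convex costs, the regularization needed for tracking without a model-error term is of order $\Delta^4$. Stability of each frozen problem does not suffice, however accurate the line data are.

The constant $C_N$ given by the proof grows very rapidly. Theorem 2 therefore identifies the exponent but is not a tuning rule for large feeders. The optimal dependence on $N$ and the extension to the nonlinear AC equations remain open.

## Appendix

### A. Proof of Lemma 1

Fix $g,h\in\mathbb R^N$. Let $v:=\hat Xg$ and $w:=Xh$, with $v_0=w_0=0$. With $P_n:=d_n^{\mathsf T}g$ and $Q_n:=d_n^{\mathsf T}h$, one has $v_n-v_{\pi(n)}=\hat x_nP_n$ and $w_n-w_{\pi(n)}=x_nQ_n$. Define

$$E:=\sum_n(|v_nh_n|+|w_ng_n|),\qquad D:=\sum_n|x_n-\hat x_n||P_nQ_n|.$$

We first show that $D\le5N\Delta E$. For an endpoint $j$ of line $n$, let $S^\pm_{n,j}:=v_jQ_n\pm w_jP_n$. Then

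$$S^\pm_{n,n}-S^\pm_{n,\pi(n)}=(\hat x_n\pm x_n)P_nQ_n,\qquad
S^\pm_{n,n}-\sum_{l:\pi(l)=n}S^\pm_{l,n}=v_nh_n\pm w_ng_n. \tag{8}$$

Summing the identities for $S^-$ over a subtree gives $|S^-_{n,j}|\le E+D$.

Let $s_j:=\mathrm{sign}(v_jw_j)$ and $t_n:=\mathrm{sign}(P_nQ_n)$. The second identity in (8) yields

$$\sum_n\big(s_nS^+_{n,n}-s_{\pi(n)}S^+_{n,\pi(n)}\big)\le E.$$

If $s_j\ne t_n$, then $(v_jQ_n)(w_jP_n)\le0$, and hence $|S^+_{n,j}|\le|S^-_{n,j}|$. Replacing both signs in the $n$th summand by $t_n$ thus changes it by at most $4(E+D)$. By the first identity in (8),

$$\sum_n(x_n+\hat x_n)|P_nQ_n|\le E+4N(E+D).$$

Assumption 1 gives $D\le\frac\Delta2(5NE+4ND)$, and so $D\le5N\Delta E$.

Next, consider the compact convex set

$$\{\theta\circ v-X(\theta'\circ g):\ \|\theta\|_\infty,\|\theta'\|_\infty\le5N\Delta\}.$$

Its support function at $h$ equals $5N\Delta E\ge D\ge h^{\mathsf T}(X-\hat X)g$. Since $h$ is arbitrary, the set contains $(X-\hat X)g$. That is,

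$$X\big((\mathbf 1+\theta')\circ g\big)=(\mathbf 1+\theta)\circ\hat Xg$$

for some such $\theta,\theta'$.

Given $\xi=(\xi^\gamma,\xi^\mu)$, take $g=\xi^\mu-\xi^\gamma$ on $\mathcal M$ and $g=0$ elsewhere. Multiplying both entries of $\xi$ that belong to node $n$ by $1+\theta'_n$ gives (3). □

### B. Proof of Lemma 2

We use the following case of the $C^{1,1}$ Whitney extension theorem (see, e.g., [13]). Let $S\subseteq\mathbb R^m$ be closed, and let $g:S\to\mathbb R^m$ satisfy

$$\|g(\xi)-g(\xi')\|\le\Lambda\|\xi-\xi'\|,\qquad |g(\xi)^{\mathsf T}(\xi'-\xi)|\le\Lambda\|\xi-\xi'\|^2 \tag{9}$$

on $S$. Then there is a $C^1$ function $\varphi$ on $\mathbb R^m$ with $\varphi=0$ and $\nabla\varphi=g$ on $S$, and $\mathrm{Lip}(\nabla\varphi)\le c_m\Lambda$. The constant $c_m$ depends only on $m$.

*Step 1: Auxiliary subspaces.* We build families $\mathcal F_l$ of subspaces of codimension $l$, starting from $\mathcal F_1:=\{H_1,\dots,H_p\}$. Given $\mathcal F_1,\dots,\mathcal F_l$ with $l<m$, consider all products

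$$Q=(I-P_F)P_{F_j}P_{F_{j+1}}\cdots P_{F_l},$$

where $1\le j\le l$, $F\in\mathcal F_1\cup\dots\cup\mathcal F_j$, and $F_r\in\mathcal F_r$.

For each product choose a unit right singular vector $w\in F_l$ for the largest singular value. If $Q=0$, choose any unit vector of $F_l$. Put $F_l\cap w^\perp$ into $\mathcal F_{l+1}$.

The number of subspaces is bounded in terms of $m$ and $p$, and the only member of $\mathcal F_m$ is $\{0\}$. List all the subspaces in order of nondecreasing dimension.

*Step 2: An estimate.* Let $F\neq\{0\}$ be in the list, and let $U$ be the union of its predecessors. We claim that any Lipschitz field $Z$ tangent to all the predecessors satisfies

$$\|(I-P_F)Z(\xi)\|\le3^m\,\mathrm{Lip}(Z)\,\mathrm{dist}(\xi,U),\qquad \xi\in F. \tag{10}$$

Let $F_j\in\mathcal F_j$ be a predecessor nearest to $\xi$, and note that $F\in\mathcal F_1\cup\dots\cup\mathcal F_j$. For $l>j$, let $F_l$ be a member of $\mathcal F_l$ nearest to $\xi$; it too precedes $F$. Define

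$$t_l:=\mathrm{dist}(\xi,F_l),\quad Q_{j-1}:=I-P_F,\quad Q_l:=Q_{l-1}P_{F_l},\quad s_l:=\sum_{r=j}^l\|Q_{r-1}\|t_r.$$

Since $Q_{j-1}\xi=0$ and $Q_{r-1}-Q_r=Q_{r-1}(I-P_{F_r})$, we have $\|Q_l\xi\|\le s_l$.

For $l<m$, let $w$ be the vector chosen for $Q_l$. Then $\|Q_l\||w^{\mathsf T}\xi|\le\|Q_l\xi\|$. Also $t_{l+1}\le t_l+|w^{\mathsf T}\xi|$, because $F_l\cap w^\perp\in\mathcal F_{l+1}$. Hence

$$\|Q_l\|t_{l+1}\le\|Q_{l-1}\|t_l+s_l\le2s_l.$$

It follows that $s_{l+1}\le3s_l$, and so $s_m\le3^mt_j$.

Tangency at the point $P_{F_l}\xi$ gives $\|(I-P_{F_l})Z(\xi)\|\le\mathrm{Lip}(Z)\,t_l$. Since $Q_m=0$,

$$I-P_F=\sum_{l=j}^mQ_{l-1}(I-P_{F_l}).$$

Applying this identity to $Z(\xi)$ proves (10).

*Step 3: Successive corrections.* Start with $Z:=V-V(0)$, which is tangent to $\{0\}$, and proceed through the list. At the subspace $F$, set $g:=0$ on $U$ and $g:=(I-P_F)Z$ on $F$.

By (10), $g$ is well defined and satisfies (9) on $U\cup F$ with $\Lambda=3^m\mathrm{Lip}(Z)$. For two points of $F$, the second inequality holds because $g$ is orthogonal to $F$.

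Replace $Z$ by $Z-\nabla\varphi$, where $\varphi$ is the Whitney extension. The new field is tangent to $F$ and to its predecessors, and its Lipschitz constant has grown by a factor of at most $1+3^mc_m$. At the end of the list, $V-Z$ is the required gradient. □

### C. Proof of Lemma 3

Let $\kappa':=\kappa/4$. Let $\mathcal H$ consist of the coordinate hyperplanes and the hyperplanes $a_i^\perp$ with $a_i\ne0$. If $a_i=0$, then $\hat a_i=0$ and (5) is trivial. The constant $K$ of Lemma 2 for $\mathcal H$ is bounded in terms of $N$. Below, $O_N(\cdot)$ hides constants that depend only on $N$.

*Step 1: A Lipschitz version of Lemma 1.* Fix $\rho\in(0,1]$. At each point $\xi$ of the grid $\rho\mathbb Z^m$, let $V_0(\xi):=\tilde\xi-\xi$, with $\tilde\xi$ as in Lemma 1. Extend $V_0$ by multilinear interpolation, and set $V(\xi):=\|\xi\|V_0(\xi/\|\xi\|)$, with $V(0):=0$. The grid values involved are $O_N(\Delta)$, so $\mathrm{Lip}(V)=O_N(\Delta/\rho)$.

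The interpolation weights express a point as an average of the vertices of its cell, and no coordinate changes sign within a cell. Averaging (3) therefore gives

$$
\begin{aligned}
|V_n(\xi)|&\le5N\Delta|\xi_n|,\\
|a_i^{\mathsf T}(\xi+V(\xi))-\hat a_i^{\mathsf T}\xi|&\le5N\Delta|\hat a_i^{\mathsf T}\xi|+O_N(\Delta\rho)\|\xi\|.
\end{aligned}\tag{11}
$$

Choose $\rho=C_1\Delta$, with $C_1=C_1(N,\kappa)$ so large that $\mathrm{Lip}(V)\le\kappa'/(2K)$. For sufficiently large $C$, the condition $\Delta\le1/C$ ensures $\rho\le1$ and $5N\Delta\le\kappa'$.

*Step 2: A fixed point.* Let $\mathcal K$ be the set of gradient fields $g$ with $g(0)=0$ and $\mathrm{Lip}(g)\le\kappa'$. It is convex, and compact under locally uniform convergence.

To $g\in\mathcal K$ assign the set of all $g'\in\mathcal K$ for which $\zeta\mapsto g'(\zeta)+V(\zeta+g(\zeta))$ is tangent to every member of $\mathcal H$. This set is convex. It is nonempty by Lemma 2, since $\zeta\mapsto V(\zeta+g(\zeta))$ has Lipschitz constant at most $\kappa'/K$. The graph of the assignment is closed.

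By the Kakutani–Fan–Glicksberg theorem [14], a closed-graph self-correspondence with nonempty convex values on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $g=\nabla\psi$ be one, with $\psi(0)=0$.

The field $W(\zeta):=g(\zeta)+V(\zeta+g(\zeta))$ is tangent to each $a^\perp\in\mathcal H$, and $\mathrm{Lip}(W)\le2\kappa'$. Comparing $\zeta$ with its projection onto $a^\perp$ gives

$$|a^{\mathsf T}W(\zeta)|\le2\kappa'|a^{\mathsf T}\zeta|. \tag{12}$$

*Step 3: Conjugation.* Let $\Phi$ be the convex conjugate of the strongly convex function $\frac12\|\zeta\|^2+\psi(\zeta)$. Then $\Phi$ is $C^1$, $\Phi(0)=0$, and $\zeta=\nabla\Phi(\xi)$ exactly when $\xi=\zeta+g(\zeta)$. In that case $\xi+V(\xi)=\zeta+W(\zeta)$.

By (12), $a^{\mathsf T}\nabla\Phi(\xi)$ equals $a^{\mathsf T}(\xi+V(\xi))$ times a factor within $2.5\kappa'$ of one. Since $(1+2.5\kappa')(1+\kappa')\le1+\kappa$, inequalities (11) imply (4) and (5). □

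### D. Proof of Theorem 1

Use the instance of Section IV. Throughout, $t$ is sufficiently small, $\epsilon\le t^4$, and implied constants are absolute.

*Step 1: Linear dynamics.* Suppose that $\|z-z^\circ\|\le1/10$ and that measurements are exact. All voltages then exceed $V^{\min}+0.05$, so each $\gamma_n$ falls by at least $0.05\alpha$ per step until it reaches zero. The projections for $\mu$ and for the free inverters are inactive.

Once $\gamma=0$, one step in mode $j$ is the linear map

$$T_j(q,\xi)=\Big(E_j\big[(1-\alpha)q-\alpha\hat B^{\mathsf T}\xi\big],\ (1-\alpha\epsilon)\xi+\alpha Bq\Big),$$

where the diagonal matrix $E_j$ selects the free inverters. It has the eigenvalue $1-\alpha\epsilon$, with right and left eigenvectors

$$(0,\hat n_j)\qquad\text{and}\qquad\Big(\frac{\alpha}{1-\alpha\epsilon}B^{\mathsf T}n_j,\ n_j\Big).$$

Let $\Pi_j$ be the associated rank-one projector. The vectors $n_j,\hat n_j$ are within $O(t)$ of multiples of $(1,-2,1)$, and $B^{\mathsf T}n_j=O(t)$. Hence

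$$\|\Pi_j\|=O(1),\qquad\|\Pi_1-\Pi_2\|=O(t),\qquad\Pi_1\Pi_2\Pi_1=\chi\Pi_1. \tag{13}$$

*Step 2: Decay of the other components.* As $t\to0$, $\hat B_j^{\mathsf T}B_j$ tends to a symmetric $2\times2$ matrix with eigenvalues $0.06$ and $0$. It therefore has real eigenvalues, with unit eigenvectors $w_1,w_2$ that are asymptotically orthogonal.

The least singular value of $B_j$ is $\Theta(\delta)$, while $\|B-\hat B\|=2t\delta$. Thus $\|(\hat B_j-B_j)w\|=O(t)\|B_jw\|$ for every $w$. The eigenvalues can consequently be written as

$$s_l^2=(\hat B_jw_l)^{\mathsf T}B_jw_l=(1+O(t))\|B_jw_l\|^2,$$

with $c_1t^2\le s_2^2\le s_1^2\le1/16$ for an absolute $c_1>0$. Moreover, $(\hat B_jw_1)^{\mathsf T}B_jw_2=s_2^2w_1^{\mathsf T}w_2=o(s_1s_2)$. So the vectors $B_jw_l/s_l$ are asymptotically orthonormal.

The range of $T_j(I-\Pi_j)$ lies in $\{q=E_jq,\ n_j^{\mathsf T}\xi=0\}$. This space is the sum of two invariant planes with bases $(w_l,0)$ and $(0,B_jw_l/s_l)$, where $w_l$ is padded with zeros. On the $l$th plane,

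$$T_j=I-\alpha\begin{bmatrix}1&s_l\\-s_l&\epsilon\end{bmatrix}.$$

The bracketed matrix has two real eigenvalues in $[s_l^2,1]$, at least $1/2$ apart. Its spectral projectors are therefore bounded. For all $\alpha\le1$ and $K\ge1$, this gives

$$\|T_j^K(I-\Pi_j)\|=O\big(\exp(-c_1t^2\alpha(K-1))\big). \tag{14}$$

Since $|1-\alpha\epsilon|<1$, and a sufficiently small $\gamma$ is reset to zero in one step, claim 1 follows.

*Step 3: One period.* Let each mode last $K:=\lceil\tau/(\alpha t^2)\rceil+1$ steps, starting with mode 2. The absolute constant $\tau\ge1$ is fixed below. Write

$$T_j^K=\beta\Pi_j+R_j,\qquad \beta:=(1-\alpha\epsilon)^K.$$

Then $R_j\Pi_j=\Pi_jR_j=0$. By (14), $\|R_j\|=O(\eta)$ with $\eta:=\exp(-c_1\tau)$.

If $\epsilon\le t^4/(1200\tau)$, then $\beta^2\ge1-6\epsilon\tau/t^2\ge1-t^2/200$. By (7), $\beta^2\chi\ge1+t^2/100$.

Split the period map $M:=T_1^KT_2^K$ into blocks along $\mathrm{ran}\,\Pi_1\oplus\ker\Pi_1$. Note that $T_2^K$ commutes with $\Pi_2$, and that $\Pi_1R_2\Pi_1=(\Pi_1-\Pi_2)R_2(\Pi_1-\Pi_2)$. Together with (13), these facts give

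$$M_{11}=\beta^2\chi+O(\eta t^2),\quad M_{12}=O(t),\quad M_{21}=O(\eta t),\quad M_{22}=O(\eta).$$

For small $\eta$ and all $\omega\ge1$, the Schur complement of $\omega I-M$ is

$$\omega-M_{11}-M_{12}(\omega I-M_{22})^{-1}M_{21}=\omega-\beta^2\chi+O(\eta t^2).$$

Fix $\tau$ so large that this is negative at $\omega=1$, and then choose $c$ small enough for all the preceding estimates. The Schur complement is positive for large $\omega$, so $M$ has a real eigenvalue $\omega>1$. Small multiples of its eigenvector prove claim 2.

*Step 4: Recurrence.* By the block estimates, a left eigenvector $\ell$ for $\omega$ is within $O(t)$ of the left eigenvector that defines $\Pi_1$. In particular, its $\xi$-component is nonzero.

Start from any time and state, and suppose that the error-free trajectory stays within $1/10$ of $z^\circ$ at all later times. It eventually follows the linear dynamics, so boundedness forces $\ell^{\mathsf T}(q,\xi)=0$ at the start of each subsequent period. One arbitrarily small measurement error in the last step of a period makes this quantity nonzero. The trajectory must then leave the ball.

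Thus a later time at which the error exceeds $1/10$ can always be reached. Repeating the argument proves claim 3. □

### E. Proof of Theorem 2

Let $\Gamma:=2N^2$, which bounds $\|A\|$ and every $\|\hat a_i\|_1$. Take $\kappa:=1/(100N\Gamma^2)$, and let $C$ be the constant of Lemma 3. Set $C_N:=\max\{4NC^2,C^4\}$. Then $C_N\Delta^4\le1$ implies $\Delta\le1/C$, so Lemma 3 supplies $\Phi$.

*Step 1: Lyapunov function.* For a primal-dual error $w=(u,\xi)$, define

$$r_i:=\hat a_i^{\mathsf T}\xi,\qquad \tilde r_i:=\sum_n(\hat a_i)_n\,\mathrm{sign}(\xi_n)\,[|\xi_n|-|u_i|]_+,\qquad b_i:=[u_i\tilde r_i]_+,$$

$$\mathcal V(w):=\Phi(\xi)+\frac{1-\kappa}2\|u\|^2+2\kappa\sum_ib_i.$$

The last sum accounts for the lag of the setpoints behind the multipliers. Note that $|r_i-\tilde r_i|\le\Gamma|u_i|$ and $|\tilde r_i|\le\Gamma\|\xi\|$.

The function $\mathcal V$ is locally Lipschitz. By (4) and the choice of $\kappa$,

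$$\tfrac14\|w\|^2\le\mathcal V(w)\le\|w\|^2,\qquad\|\nabla\mathcal V(w)\|\le2\|w\|\ \text{ a.e.} \tag{15}$$

Hence $\sqrt{\mathcal V}$ is 2-Lipschitz.

Moreover, $\mathcal V$ does not increase when any coordinate is moved toward zero. Indeed, $b_i$ varies with $\xi_n$ only where $|\xi_n|\ge|u_i|$, so the derivative of $\mathcal V$ with respect to $|\xi_n|$ is at least $(1-\kappa-2\kappa N\Gamma)|\xi_n|\ge0$. The derivative with respect to $|u_i|$ is at least $(1-\kappa-2\kappa\Gamma)|u_i|\ge0$.

*Step 2: Decay along linear flows.* Fix $h_i\in[1,L]$, and let $\dot w=Jw$ denote the system

$$\dot u_i=-h_iu_i-r_i,\qquad\dot\xi=Au-\epsilon\xi.$$

Put $\mathcal D:=\epsilon\|\xi\|^2+\sum_ih_iu_i^2$. By (4) and (5),

$$\frac d{dt}\Big(\Phi+\frac{1-\kappa}2\|u\|^2\Big)\le-(1-\kappa)\mathcal D+2\kappa\sum_i[u_ir_i]_++C\Delta^2\sqrt N\,\|u\|\|\xi\|. \tag{16}$$

The last term is at most $\mathcal D/4$, because $\epsilon\ge4NC^2\Delta^4$.

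At almost every time with $b_i>0$,

$$\dot b_i=-h_ib_i-r_i\tilde r_i+u_i\dot{\tilde r}_i,\qquad|\dot{\tilde r}_i|\le\Gamma\big(\|\dot\xi\|+h_i|u_i|+|r_i|\big).$$

Using $-r_i\tilde r_i+\Gamma|u_ir_i|\le-r_i^2+2\Gamma|u_ir_i|\le\Gamma^2u_i^2$, we obtain

$$\dot b_i\le-b_i+(\Gamma^2+\Gamma h_i)u_i^2+\Gamma|u_i|\|\dot\xi\|.$$

This also holds almost everywhere on $\{b_i=0\}$, where $\dot b_i=0$. Since $[u_ir_i]_+\le b_i+\Gamma u_i^2$ and $\|\dot\xi\|\le\Gamma\|u\|+\epsilon\|\xi\|$,

$$2\kappa\sum_i\big(\dot b_i+[u_ir_i]_+\big)\le10\kappa N\Gamma^2\mathcal D=\mathcal D/10.$$

Combining this with (16) gives $\dot{\mathcal V}\le-\mathcal D/2\le-\epsilon\mathcal V/2$.

*Step 3: Discrete iterations.* We have $\|J\|\le L+G$, so $\|\exp(\alpha J)-I-\alpha J\|\le\alpha^2(L+G)^2$. By Step 2, (15), and the bound on $\alpha$,

$$\sqrt{\mathcal V(w+\alpha Jw)}\le\big(\exp(-\alpha\epsilon/4)+4\alpha^2(L+G)^2\big)\sqrt{\mathcal V(w)}\le\Big(1-\frac{\alpha\epsilon}8\Big)\sqrt{\mathcal V(w)}.$$

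Let $w^k:=z^k-z^{\circ,k}$. Projection onto an interval multiplies the difference of two scalars by a factor in $[0,1]$. Subtracting the fixed-point equations from (2) therefore gives

$$z^{k+1}-z^{\circ,k}=\Theta^k\big(w^k+\alpha J^kw^k+\alpha(0,-e^k,e^k)\big).$$

Here $\Theta^k$ is diagonal with entries in $[0,1]$, and $J^k$ is as in Step 2, with $h_i$ a difference quotient of $(f_i^k)'$. By Step 1, applying $\Theta^k$ does not increase $\mathcal V$. Thus

$$\sqrt{\mathcal V(w^{k+1})}\le\Big(1-\frac{\alpha\epsilon}8\Big)\sqrt{\mathcal V(w^k)}+2\big(\sqrt2\,\alpha e+\sigma\big).$$

Iterating and using (15) proves (6). □
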